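\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\UCL}{\mathsf{UCL}}
\newcommand{\acVAL}{\mathrm{acVAL}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\RRA}{\mathrm{RRA}}
\newcommand{\RRD}{\mathrm{RRD}}
\newcommand{\SRO}{\mathrm{SRO}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\half}{\tfrac12}
\newcommand{\Pv}{P^v_\psi}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\uneg}{\mathop{\widetilde{\neg}}}
\newcommand{\falsum}{\mathsf{f\!f}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{An elementary proof of the complexity bounds\\
for the Unreliable-Circuit Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rasga, Sernadas, Mateus and Sernadas solved four problems in the logic $\UCL$
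of single-fan-out circuits with unreliable gates, using decision and quantifier
elimination procedures for real closed fields. Their complexity bounds are given
here a self-contained proof that uses no such procedure. The success probability
is computed gate by gate, and the required comparisons are made on an explicit
rational grid. The same proof gives more. With no bound on the number of
unreliable gates, ambition constrained validity is co-NP complete,
satisfiability of circuit formulas is NP complete, and success rate optimization
needs only polynomial work space.
\end{abstract}

\section{Introduction}

A propositional formula describes a circuit whose gates never fail. If gates may
misfire, as in the model of von Neumann~\cite{neu}, the output becomes random, and
one asks how often it is correct. The logic $\UCL$ of~\cite{ucl} expresses such
questions for gates of fan-out one. It has two parameters, the reliability rate
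$\nu$ of a gate and the success rate $\mu$ demanded of the circuit.

The algorithmic study of $\UCL$ is due to Rasga, Sernadas, Mateus and
Sernadas~\cite{rsms}. Their main result, spread over Theorems~3.1--6.2 of that
paper, consists of sound and complete algorithms for four problems, with bounds
on their complexity. In this paper we obtain all of these bounds, several in a
stronger form, from one elementary argument. Throughout, $s$ is the length of the
input and $w$ is the number of its propositional variables. Space means work
space, with output written to a write-only tape.

Ambition constrained validity asks whether given upper bounds on $\mu$ entail a
circuit formula. In~\cite{rsms} it is placed in PSPACE, and proved co-NP complete
for logarithmically many unreliable gates. We prove co-NP completeness both with
and without that restriction.

The model witness problem asks for a model of a circuit formula. We recover the
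polynomial space bound. We also prove that satisfiability is NP complete, again
both with and without the logarithmic restriction of~\cite{rsms}.

Reliability rate abduction asks which of $k$ equal ranges of $\nu$ guarantee a
prescribed success rate. We recover the polynomial space bound. The decision
version is solved in time $4^w s^{O(1)}$. So it is in P when $w=O(\log s)$,
whereas~\cite{rsms} also bounds the number of unreliable gates.

Success rate optimization asks for the best success rate and for a reliability
rate that achieves it. In~\cite{rsms} it is solved in exponential time. We solve
it in time $2^{O(s)}$ and, simultaneously, in polynomial space.

The only earlier proof that we know is that of~\cite{rsms}. It enumerates all
patterns of misfiring and relies on three results of~\cite{bpr}: a decision
procedure for the existential theory of the reals, a bound on rational points in
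open semi-algebraic sets, and cylindrical quantifier elimination. We need neither
the enumeration nor these results. The point is that the maximum of a minimum of
small integer polynomials belongs to a set of well separated numbers, however
many polynomials there are. Hence an approximation of the maximum answers exact
questions about it. Beyond elementary calculus and algebra, the upper bounds use
only that algebraic integers form a ring and that the product of the conjugates
of a nonzero algebraic integer is a nonzero integer.

The ingredients are classical, and what we contribute is their combination.
Propagation of probabilities through gates goes back to~\cite{neu,pm} and is
standard in reliability analysis~\cite{han,ptm}. Lemma~\ref{lem:gap} is a form of
Liouville's inequality; the same norm argument is used for exact sign tests
in~\cite{bfms}. Bounding an extremum away from zero through critical values is
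the method of~\cite{blr,jp,jpt}. Lemma~\ref{lem:fast} is a finite difference
version of root location by differentiation~\cite{cl,cks}. The polynomials $\Pv$
and the two hardness reductions come from~\cite{rsms}.

Section~\ref{sec:ucl} recalls the logic and Section~\ref{sec:grid} contains the
common argument. The four problems are treated in
Sections~\ref{sec:val}--\ref{sec:sro}, and Section~\ref{sec:outlook} discusses the
limits of the method.

\section{An overview of $\UCL$}\label{sec:ucl}

We recall the part of $\UCL$ that occurs in the four problems. The reliable
connectives are $\neg$, $\wedge$, $\vee$, $\supset$, $\equiv$, majority of every
odd arity at least $3$, and their versions with negated output. Negating the
output of $c$ gives $\overline c$. Each reliable connective $c$ has an unreliable
version $\widetilde c$. A \emph{circuit formula}, or \emph{c-formula}, is built
from propositional variables and the constants verum and falsum ($\falsum$) with
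these connectives. It is written as a tree, with no sharing of subformulas.

Let the c-formula $\psi$ have $u$ occurrences of unreliable connectives, called
its unreliable gates. A set $S$ of these gates, the ones that misfire, determines
an \emph{outcome} $\psi_S$: replace $\widetilde c$ by $\overline c$ at the gates in
$S$, and by $c$ at the others. For a valuation $v$ of the variables of $\psi$, the
\emph{success polynomial} is
\begin{equation}\label{eq:P}
\Pv(\nu)=\sum_{S\,:\,v\text{ satisfies }\psi_S}\nu^{\,u-|S|}(1-\nu)^{|S|}.
\end{equation}
For $t\in[0,1]$, the number $\Pv(t)$ is the probability that $\psi$ outputs true
on input $v$, when the unreliable gates misfire independently with probability
$1-t$. In particular $0\le\Pv(t)\le1$.

A \emph{term} is an expression built from $0$, $1$ and $\nu$ with $-$, $+$ and
$\times$. An \emph{ambition formula} has the form $\mu\le Q$, where $Q$ is a term.
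An \emph{interpretation} is a triple $(v,t,y)$, where $v$ is a valuation and
$t,y\in(\half,1]$ are the real values of $\nu$ and $\mu$. It \emph{satisfies}
$\psi$ if $y\le\Pv(t)$, and it satisfies $\mu\le Q$ if $y\le Q(t)$. We write
$\Gamma\vDash\psi$ if every interpretation that satisfies all members of $\Gamma$
satisfies $\psi$. These are the definitions of~\cite[Section~2]{rsms} with the
inductions unfolded. Numerical inputs are given in binary.

\section{Success polynomials and grids}\label{sec:grid}

For a polynomial $P$, let $\norm P$ be the sum of the absolute values of its
coefficients. This norm is subadditive and submultiplicative.

\begin{lemma}\label{lem:prop}
The polynomial $\Pv$ has integer coefficients, degree at most $u$ and norm at
most $3^u$. It can be computed from $\psi$ and $v$ in polynomial time.
\end{lemma}

\begin{proof}
The probability of any event determined by $S$ is a sum as in~\eqref{eq:P}. So it
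is an integer polynomial of degree at most $u$ and norm at most
$\sum_S2^{|S|}=3^u$.

Compute the probability that each subformula outputs true, starting from the
leaves, where it is $0$ or $1$. The arguments of a connective contain disjoint
sets of gates and $v$ is fixed, so their outputs are independent. Let
$p_1,p_2,\dots$ be their probabilities of being true. For a reliable connective of
arity at most two, add the probabilities of the true rows of its truth table. For
majority and its negation, the probability $D_{i,j}$ that exactly $j$ of the first
$i$ arguments are true satisfies
\[
D_{i,j}=p_iD_{i-1,j-1}+(1-p_i)D_{i-1,j},
\]
with $D_{0,0}=1$ and $D_{0,j}=0$ for $j\ne0$; add the appropriate entries of the
last row. If $c$ outputs true with probability $q$, then $\widetilde c$ does so
with probability $\nu q+(1-\nu)(1-q)$. There are polynomially many operations.
Every intermediate result is the probability of an event, so it obeys the bounds
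above.
\end{proof}

For an integer $n\ge1$ put $\delta_n=2^{-6n^4}$. We use the following terminology.
\begin{itemize}
\item An \emph{$n$-polynomial} is an integer polynomial of degree at most $n$ and
norm at most $2^n$.
\item An \emph{$n$-fraction} is a rational in $[0,1]$ with denominator at most
$2^n$.
\item An \emph{$n$-root} is a real root of a nonzero integer polynomial of degree
at most $n$ and norm at most $4^n$.
\item An \emph{$n$-value} is the value of an $n$-polynomial at an $n$-root.
\end{itemize}
Every $n$-fraction is an $n$-root, and every $n$-root is an $n$-value. All four
sets are finite and grow with $n$.

\begin{lemma}\label{lem:gap}
Distinct $n$-values differ by at least $\delta_n$.
\end{lemma}

\begin{proof}
Let the values be $g(\alpha)\ne h(\beta)$. Let $f_1$ and $f_2$ witness that
$\alpha$ and $\beta$ are $n$-roots, and let $p$ and $q$ be their leading
coefficients. For each complex root $z$ of $f_1$, the number $pz$ is an algebraic
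integer and $|pz|\le\norm{f_1}\le4^n$. (The inequality is clear if $|z|\le1$.
Otherwise divide $f_1(z)=0$ by $z^{\deg f_1-1}$.) Hence
\[
p^ng(z)=\sum_i g_i\,p^{n-i}(pz)^i
\]
is an algebraic integer of modulus at most $2^n4^{n^2}$. The same holds for
$q^nh(z)$ at the roots of $f_2$.

So $\gamma=(pq)^n(g(\alpha)-h(\beta))$ is a nonzero algebraic integer of degree at
most $n^2$. Its conjugates arise by replacing $\alpha$ and $\beta$ with roots of
$f_1$ and $f_2$, so they have modulus at most $2^{4n^2+n+1}\le B$, where
$B=2^{6n^2}$. Their product is a nonzero integer, and $|pq|^n\le B$. Therefore
\[
1\le|\gamma|\,B^{n^2-1}\le|g(\alpha)-h(\beta)|\,B^{n^2}
=|g(\alpha)-h(\beta)|/\delta_n.\qedhere
\]
\end{proof}

For $n$-fractions $a<b$, define the \emph{grid}
\[
G_n(a,b)=\{a+j(b-a)\delta_n^2: j=1,\dots,\delta_n^{-2}\}\subseteq(a,b].
\]
Its points are rationals of $O(n^4)$ bits. For a set $\cP$ of polynomials, let
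$\cC(\cP)$ consist of the nonzero polynomials among the derivatives $P'$ and the
differences $P-Q$, for $P,Q\in\cP$. If $\cP$ consists of $n$-polynomials, then
every real root of a member of $\cC(\cP)$ is an $n$-root, because $n2^n\le4^n$ and
$2^{n+1}\le4^n$.

\begin{theorem}\label{thm:grid}
Let $\cP$ be a nonempty set of $n$-polynomials and let $a<b$ be $n$-fractions. Put
\[
F(t)=\min_{P\in\cP}P(t),\qquad M=\max_{t\in[a,b]}F(t),\qquad
r=\max_{t\in G_n(a,b)}F(t).
\]
\begin{enumerate}
\item If $a<t<b$ and $F(t)=M$, then $t$ is a root of a member of $\cC(\cP)$, or $F$
agrees near $t$ with a constant member of $\cP$.
\item The greatest maximizer of $F$ on $[a,b]$ is an $n$-root, and $M$ is an
$n$-value.
\item $M-\delta_n/2<r\le M$.
\item For every $n$-fraction $c$,
\begin{align*}
F(t)>c\text{ for some }t\in(a,b]&\iff M>c\iff r>c,\\
F(t)\ge c\text{ for some }t\in[a,b]&\iff M\ge c\iff r>c-\delta_n.
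\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that no member of $\cC(\cP)$ vanishes at $t$. Then distinct members of
$\cP$ take distinct values at $t$, so $F$ agrees near $t$ with a single $P\in\cP$.
Since $t$ is an interior maximum, $P'(t)=0$. Hence $P'\notin\cC(\cP)$, which means
that $P$ is constant.

(2) The endpoints are $n$-roots. If the greatest maximizer is interior, then $F$
is not constant near it, so it is an $n$-root by (1). The number $M$ is the value
of a member of $\cP$ at this point.

(3) On $[0,1]$ each $P\in\cP$ has Lipschitz constant at most $n2^n$, and so does
$F$. A maximizer lies within $\delta_n^2$ of a grid point, and
$n2^n\delta_n^2<\delta_n/2$.

(4) The equivalences on the left hold by continuity. By (2) and
Lemma~\ref{lem:gap}, either $M=c$ or $|M-c|\ge\delta_n$. With (3), this gives the
equivalences on the right.
\end{proof}

From now on, for an input of length $s$, we fix
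\[
n=2s+2.
\]
By induction, a term $Q$ of the input has degree at most $s$ and norm at most
$2^s$, and it can be expanded in polynomial time. Thus, by Lemma~\ref{lem:prop},
$\Pv$, $1-\Pv$, $Q-\Pv$ and $2Q-1$ are $n$-polynomials, and each can be evaluated
at a grid point in polynomial time.

\section{Ambition constrained validity problem}\label{sec:val}

The problem $\acVAL$ takes a c-formula $\psi$ and a finite set $\Gamma$ of ambition
formulas. The answer is $1$ if $\Gamma\vDash\psi$, and $0$ otherwise. Let $\cQ$
consist of the constant $1$ and the terms $Q$ with $(\mu\le Q)\in\Gamma$. The
algorithm in Figure~\ref{fig:val} tests the condition
\begin{equation}\label{eq:counter}
\max\{\half,\Pv(t)\}<\min_{Q\in\cQ}Q(t).
\end{equation}

\begin{figure}[ht]
\hrule\medskip
Inputs: $\psi$ and $\Gamma$.
\begin{enumerate}
\item For each valuation $v$ and each $t\in G_n(\half,1)$: if~\eqref{eq:counter}
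holds, return $0$.
\item Return $1$.
\end{enumerate}
\hrule
\caption{Algorithm $\cA_{\acVAL}$.}\label{fig:val}
\end{figure}

\subsubsection*{Soundness and completeness}

\begin{theorem}\label{thm:val}
Algorithm $\cA_{\acVAL}$ returns $1$ if and only if $\Gamma\vDash\psi$.
\end{theorem}

\begin{proof}
Fix $v$ and $t\in(\half,1]$. The triple $(v,t,y)$ is an interpretation that
satisfies $\Gamma$ but not $\psi$ exactly when
$\max\{\half,\Pv(t)\}<y\le\min_{Q\in\cQ}Q(t)$. Such a $y$ exists exactly
when~\eqref{eq:counter} holds, that is, when all the polynomials $2Q-1$ and
$Q-\Pv$, for $Q\in\cQ$, are positive at $t$. By Theorem~\ref{thm:grid}(4) with
$c=0$, this happens somewhere in $(\half,1]$ if and only if it happens on the grid.
\end{proof}

\subsubsection*{Complexity}

\begin{theorem}\label{thm:valc}
The problem $\acVAL$ is co-NP complete, and in particular is in PSPACE. It remains
co-NP complete for formulas with logarithmically many unreliable gates.
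\end{theorem}

\begin{proof}
A valuation and a grid point satisfying~\eqref{eq:counter} certify the answer $0$.
They have polynomial length and are checked in polynomial time. If $\psi$ has no
unreliable gates, then $\Pv$ is its truth value under $v$. So
$\emptyset\vDash\psi$ if and only if $\psi$ is a tautology, and hardness follows
from the Cook--Levin theorem.
\end{proof}

\subsubsection*{Application scenario}

To compare two unreliable inverters in series with a wire, take
$\psi=((\uneg\uneg x)\equiv x)$. Both valuations give $\Pv=\nu^2+(1-\nu)^2$, so
$\{\mu\le\nu^2\}\vDash\psi$. The grid point $t=3/4$, where $\Pv(t)=5/8$, certifies
that $\{\mu\le\nu\}\nvDash\psi$.

\section{Model witness problem}\label{sec:mw}

The problem $\MW$ takes a c-formula $\psi$. If $\psi$ is satisfiable, the answer is
$(1,(v,(t,y)))$ for some satisfying interpretation with $t$ and $y$ rational.
Otherwise it is $(0,\cdot)$. The algorithm is in Figure~\ref{fig:mw}.

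\begin{figure}[ht]
\hrule\medskip
Input: $\psi$.
\begin{enumerate}
\item For each valuation $v$ and each $t\in G_n(\half,1)$:\\
if $\Pv(t)>\half$, return $(1,(v,(t,\Pv(t))))$.
\item Return $(0,\cdot)$.
\end{enumerate}
\hrule
\caption{Algorithm $\cA_{\MW}$.}\label{fig:mw}
\end{figure}

\subsubsection*{Soundness and completeness}

\begin{theorem}\label{thm:mw}
Algorithm $\cA_{\MW}$ solves $\MW$.
\end{theorem}

\begin{proof}
A triple returned in Step~1 has rational $t,\Pv(t)\in(\half,1]$ and satisfies
$\psi$. Conversely, if $(v,t,y)$ satisfies $\psi$, then $\Pv(t)\ge y>\half$. By
Theorem~\ref{thm:grid}(4) with $\cP=\{\Pv\}$ and $c=\half$, some grid point passes
the test in Step~1.
\end{proof}

\subsubsection*{Complexity}

\begin{theorem}\label{thm:mwc}
Algorithm $\cA_{\MW}$ uses polynomial space. Satisfiability of c-formulas is NP
complete, and remains so for formulas with logarithmically many unreliable gates.
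\end{theorem}

\begin{proof}
The algorithm stores one pair $(v,t)$ at a time and tests it in polynomial time. A
pair that passes is a certificate of satisfiability. For hardness, a formula
without unreliable gates is satisfiable in $\UCL$ exactly when it is classically
satisfiable.
\end{proof}

\subsubsection*{Application scenario}

The circuit $x\wedge((\uneg x)\vee(\uneg x))$ outputs true only if a gate misfires.
When $x$ is true its success polynomial is $1-\nu^2$. So the grid point $t=5/8$
gives a model with $y=39/64$.

\section{Reliability rate abduction problem}\label{sec:rra}

The problem $\RRA$ takes a c-formula $\psi$, a rational $\omu\in(\half,1]$ and an
integer $k\ge1$. Put $a_j=\half+\frac{j}{2k}$. The answer lists the intervals
$(a_j,a_{j+1}]$, with $0\le j<k$, such that $(v,t,\omu)$ satisfies $\psi$ for all
$v$ and all $t$ in the interval. This list can be exponentially long, which is why
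the output is not counted as space. The algorithm is in Figure~\ref{fig:rra}.

\begin{figure}[ht]
\hrule\medskip
Inputs: $\psi$, $\omu$ and $k$.
\begin{enumerate}
\item For $j=0,\dots,k-1$: output $(a_j,a_{j+1}]$ if $\Pv(t)\ge\omu$ for every
valuation $v$ and every $t\in G_n(a_j,a_{j+1})$.
\end{enumerate}
\hrule
\caption{Algorithm $\cA_{\RRA}$.}\label{fig:rra}
\end{figure}

\subsubsection*{Soundness and completeness}

\begin{theorem}\label{thm:rra}
Algorithm $\cA_{\RRA}$ solves $\RRA$.
\end{theorem}

\begin{proof}
An interval must be omitted exactly when $1-\Pv(t)>1-\omu$ for some $v$ and some
$t$ in it. The numbers $a_j$, $a_{j+1}$ and $1-\omu$ are $n$-fractions. Apply
Theorem~\ref{thm:grid}(4) with $\cP=\{1-\Pv\}$ and $c=1-\omu$.
\end{proof}

\subsubsection*{Complexity}

\begin{theorem}\label{thm:rrac}
Algorithm $\cA_{\RRA}$ uses polynomial space.
\end{theorem}

\begin{proof}
It stores one triple $(j,v,t)$ at a time and tests it in polynomial time.
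\end{proof}

For the rest of the paper, let
\[
\cP=\{\Pv: v\text{ a valuation}\},\qquad F(t)=\min_v\Pv(t).
\]
The decision version $\RRD$ takes $\psi$ and $\omu$, and asks whether some
$t\in(\half,1]$ makes $(v,t,\omu)$ satisfy $\psi$ for all $v$. In other words, it
asks whether $F(t)\ge\omu$ for some $t\in(\half,1]$.

To handle the excluded endpoint, let $M$ and $M^*$ be the maxima of $F$ on
$[\half,1]$ and on $[\half+\delta_n,1]$. By Theorem~\ref{thm:grid}(2) and
Lemma~\ref{lem:gap}, the greatest maximizer on $[\half,1]$ is either $\half$ or at
least $\half+\delta_n$. Hence
\begin{equation}\label{eq:att}
F(t)=M\text{ for some }t\in(\half,1]\iff M^*=M.
\end{equation}
Put $m=6n^4$, so that $\half+\delta_n$ is an $m$-fraction. Let $r$ and $r^*$ be the
maxima of $F$ on $G_m(\half,1)$ and on $G_m(\half+\delta_n,1)$. Then
Theorem~\ref{thm:grid}, with $m$ in place of $n$, applies to $(M,r)$ and to
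$(M^*,r^*)$.

Scanning the grids computes $r$ and $r^*$ in polynomial space. The next lemma,
which is needed only for the time bounds, replaces the scan by binary search.

\begin{lemma}\label{lem:fast}
The numbers $r$ and $r^*$ can be computed in time $4^ws^{O(1)}$ and polynomial
space.
\end{lemma}

\begin{proof}
Let $N=\delta_m^{-2}$. For a rational polynomial $g$ of degree at most $d$, a
\emph{block} of $g$ is a maximal run of consecutive integers in $\{1,\dots,N\}$ on
which the truth value of $g(j)>0$ is constant. A constant polynomial has one
block. Any other has at most $2d+1$, since a change between $j$ and $j+1$ forces a
root in $[j,j+1]$.

To find the blocks of a nonconstant $g$, first find those of
$\Delta g(j)=g(j+1)-g(j)$, which has smaller degree. On each of them $g$ is
monotone, so binary search locates the change, if there is one. Then merge
adjacent runs with the same truth value. The recursion has depth at most $d$ and
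creates no new denominators, and $\norm{\Delta g}\le2^d\norm g$. So it takes time
polynomial in $d$, $\log N$ and the length of the coefficients.

Let $t_j=a+j(b-a)/N$ enumerate the grid for $r$, and let $c$ be rational. Put
$g_v(j)=\Pv(t_j)-c$. Then $r>c$ if and only if some $j\in\{1,\dots,N\}$ makes all
$g_v(j)$ positive. The least such $j$ begins a block of some $g_v$. So we decide
whether $r>c$ by taking each $v$ in turn and testing the first point of each of
its blocks against all valuations. For $c$ of polynomial length, this meets the
stated bounds.

Finally, the grid points have a common denominator $D$ of polynomial length, and
$D^nr$ is an integer in $[0,D^n]$. Binary search on $c$ therefore finds $r$ with
polynomially many tests. The same procedure finds $r^*$.
\end{proof}

\begin{theorem}\label{thm:rrd}
The problem $\RRD$ is decidable in time $4^ws^{O(1)}$. In particular, its
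restriction to $w=O(\log s)$ is in P.
\end{theorem}

\begin{proof}
If $M>\omu$ or $M^*\ge\omu$, the answer is positive. Conversely, suppose that the
answer is positive and $M\le\omu$. Then $M=\omu$ is attained in $(\half,1]$, so
$M^*=\omu$ by~\eqref{eq:att}. By Theorem~\ref{thm:grid}(4), the answer is therefore
positive exactly when $r>\omu$ or $r^*>\omu-\delta_m$. Apply Lemma~\ref{lem:fast}.
\end{proof}

\subsubsection*{Application scenario}

For $(\uneg\uneg x)\equiv x$, the success polynomial is strictly increasing on
$[\half,1]$ and equals $5/8$ at $3/4$. With $\omu=5/8$ and $k=4$, the output is
$(\frac34,\frac78]$ and $(\frac78,1]$.

\section{Success rate optimization problem}\label{sec:sro}

Call $(t,y)\in(\half,1]^2$ \emph{feasible} if $(v,t,y)$ satisfies $\psi$ for all
$v$, that is, if $y\le F(t)$. Call it \emph{optimal} if, in addition, no feasible
pair has a larger second component.

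The problem $\SRO$ appears in two forms in~\cite{rsms}. The definition there asks
for a rational optimal pair, or for the answer $0$ if there is none. The algorithm
there returns a quantifier-free formula that defines the set of real optimal
pairs, and returns $\falsum$ if this set is empty. The two forms differ, as the
application scenario below shows, and we solve both.

The formula can be written down directly. It says that $\nu$ is a critical point
at which $F$ is at least as large as anywhere on the grid. In
Figure~\ref{fig:sro} we keep the notation of Section~\ref{sec:rra}, and
$\mu=F(\nu)$ abbreviates
\[
\Bigl(\bigwedge_v\mu\le\Pv\Bigr)\wedge\Bigl(\bigvee_v\mu=\Pv\Bigr).
\]
Rational constants can be removed by clearing denominators.

\begin{figure}[ht]
\hrule\medskip
Input: $\psi$.
\begin{enumerate}
\item Compute $r$ and $r^*$.
\item If $r\le\half$ or $r^*\le r-\delta_m/2$, return $\falsum$.
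\item If every $\Pv$ is the constant $1$, return $(\half<\nu\le1)\wedge(\mu=1)$.
\item Return
\[
(\half<\nu\le1)\wedge(\mu=F(\nu))\wedge(r\le\mu)\wedge
\Bigl(\nu=1\vee\bigvee_{f\in\cC(\cP)}f(\nu)=0\Bigr).
\]
\end{enumerate}
\hrule
\caption{Algorithm $\cA_{\SRO}$.}\label{fig:sro}
\end{figure}

\subsubsection*{Soundness and completeness}

\begin{theorem}\label{thm:sro}
The formula returned by $\cA_{\SRO}$ defines the set of real optimal pairs. It is
$\falsum$ if and only if this set is empty.
\end{theorem}

\begin{proof}
The supremum of $F$ on $(\half,1]$ is $M$, and $M\le1$. If $M\le\half$, no pair is
feasible. Otherwise the optimal pairs are the pairs $(t,M)$ with $t\in(\half,1]$
and $F(t)=M$. By~\eqref{eq:att}, an optimal pair exists exactly when $M>\half$ and
$M^*=M$.

Step~2 tests these two conditions. The first is equivalent to $r>\half$, by
Theorem~\ref{thm:grid}(4). For the second, use Theorem~\ref{thm:grid}(2) and~(3).
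If $M^*=M$, then $r^*>M-\delta_m/2\ge r-\delta_m/2$. If $M^*<M$, then
Lemma~\ref{lem:gap} gives $r^*\le M^*\le M-\delta_m<r-\delta_m/2$.

Step~3 is clearly correct, so suppose that Step~4 is reached. Let $(t,M)$ be
optimal with $t<1$. If $F$ agreed near $t$ with a constant member of $\cP$, the
constant would be an integer in $(\half,1]$, hence $1$. Every $\Pv$ would then
equal $1$ on an interval, and so identically, which Step~3 has excluded. By
Theorem~\ref{thm:grid}(1), $t$ is a root of a member of $\cC(\cP)$. As $r\le M$,
every optimal pair satisfies the formula.

Conversely, let $(t,y)$ satisfy the formula. Then $t$ is an $n$-root, so $y=F(t)$
is an $m$-value. So is $M$, and $M-\delta_m/2<r\le y\le M$. Lemma~\ref{lem:gap}
gives $y=M$, so $(t,y)$ is optimal.
\end{proof}

\subsubsection*{Complexity}

\begin{theorem}\label{thm:sroc}
Both forms of $\SRO$ can be solved deterministically in time $2^{O(s)}$ and,
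simultaneously, in polynomial space.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fast} covers Step~1. The other steps run through valuations and
pairs of valuations, recomputing each $\Pv$ by Lemma~\ref{lem:prop} when it is
needed. Repeated disjuncts are harmless, so neither $\cP$ nor $\cC(\cP)$ is stored.

For the rational form, answer $0$ at Step~2 and the pair $(1,1)$ at Step~3. At
Step~4, the first component of every optimal pair is an $n$-root. If it is
rational, its denominator divides the leading coefficient of the witnessing
polynomial, so it is at most $4^n$. For each of the at most $16^n$ such fractions
$t\in(\half,1]$, evaluate the formula at $(t,F(t))$, one atom at a time. Return the
first pair that satisfies it, or $0$ if none does.
\end{proof}

\subsubsection*{Application scenario}

For $(\uneg x)\vee(x\wedge((\uneg x)\vee(\uneg x)))$ we have
$F(t)=\min\{t,1-t^3\}$. The only optimal pair is $(\alpha,\alpha)$, where
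$\alpha\approx0.6823$ is the real root of $t^3+t-1$. This root is irrational. So
$\cA_{\SRO}$ returns a satisfiable formula, while the rational form has
answer~$0$.

For $(\uneg x)\vee(\uneg x)\vee(\uneg x)$ we have $F(t)=1-t^3$ on $[\half,1]$. The
maximum $7/8$ is attained only at the excluded endpoint $\half$, and the algorithm
returns $\falsum$. (This corrects the example in Section~6 of the arXiv version
of~\cite{rsms}, which reports an optimum for a formula with the same success
polynomials.)

\section{Outlook}\label{sec:outlook}

The proof uses two features of $\UCL$. Gates have fan-out one, which gives the
independence in Lemma~\ref{lem:prop}. All unreliable gates share one reliability
rate, which reduces Theorem~\ref{thm:grid} to calculus in one variable. We make no
claim about circuits with shared gates or with several rates.

The grids were chosen to keep the proofs short, and they are far too large to scan
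in practice. In particular, the algorithms in
Figures~\ref{fig:val}--\ref{fig:rra} are not offered as faster replacements for
those of~\cite{rsms}. We have also not determined the exact complexity of $\RRD$
and $\SRO$ when the number of variables is unrestricted.

\end{document}
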